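\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mproj}{\mathbf{P}}
\newcommand{\mperp}{\boldsymbol{\Pi}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inprod}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\Par}[1]{\left(#1\right)}
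\newcommand{\Classify}{\mathsf{Classify}}
\newcommand{\Profiles}{\mathsf{Profiles}}
\newcommand{\Pilot}{\mathsf{Pilot}}

\title{Clustering Mixture Models from Few Entries:\\
Nearly Tight Bounds via Layered Decoys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of its input an algorithm must read to cluster a mixture model. The input is an $n\times d$ matrix. Its rows come from a uniform mixture of $k\le d$ distributions with covariance at most $\id$ and mean separation $\Delta\ge C\sqrt k$, and $n\ge Cd(k+\log d)$. The goal is to label $99\%$ of the rows correctly, with probability $0.9$. At separation about $\sqrt k$, Diakonikolas, Kane, Kongsgaard, Li and Tian reduced the runtime of this task from about $ndk$ to about $nd$, the size of the input.

We prove that every algorithm reads $\Omega(n(k+d/\Delta^2))$ entries, and that this many suffice up to logarithmic factors. When $d\ge k^5\Delta^2$ we also attain the bound in runtime, up to logarithms and a factor $k^{\eps_0}$ for any fixed $\eps_0>0$. In that regime, the optimal runtime at separation $\Theta(\sqrt k)$ is about $nd/k$.

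Our main lower bound shows that the saving requires adaptivity. If each row may be visited only $r$ times, then $\widetilde\Theta(n(k+k^{1/r}d/\Delta^2))$ entries are necessary and sufficient. In particular, at separation $\Theta(\sqrt k)$ a one-visit algorithm must read a constant fraction of the matrix, even if it knows the components. The hard mixture surrounds the true mean with layers of decoys, which only rare large entries expose.
\end{abstract}

\section{Introduction}

We determine, up to logarithmic factors, how many entries of a dataset must be read to cluster a separated mixture of bounded-covariance distributions. In high dimension this also nearly determines the runtime. We first describe the background and the two questions that we answer.

\paragraph{The runtime of clustering.}
Consider $n$ samples in $\R^d$ from a uniform mixture of $k$ distributions, each with covariance at most $\id$, whose means are at pairwise distance at least $\Delta$. Spectral algorithms for separated mixtures \cite{VW04,AM05} spend time about $ndk$ on $k$-PCA. Diakonikolas, Kane, Kongsgaard, Li and Tian \cite{DKKLT22} removed the factor $k$. For $n=\Omega(dk)$ and $\Delta=\widetilde\Omega(\sqrt k)$, they cluster $99\%$ of the samples in time $O(n^{1+\eps_0}\max(k,d))$. For $k\le d$, separation $\Omega(\sqrt k)$ is necessary, and it suffices in polynomial time \cite{DKLP23}.

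The benchmark for optimality in \cite{DKKLT22} is the input size $nd$. For $k\gg d$, that work also suggests that $nk$ may be a bottleneck even when the means are known. Neither quantity is proved there to be a lower bound. The output has only $n$ labels, so an algorithm might label each sample after seeing a small part of it.

\begin{question}\label{qn:time}
Is time $nd$ necessary for clustering? If it is not, how far can the runtime be reduced?
\end{question}

\paragraph{Heavy tails.}
A notable feature of \cite{DKKLT22} is that it assumes only bounded covariance, at no cost in runtime over sub-Gaussian components. A heavy-tailed sample can owe much of its mean to a few large coordinates. An algorithm that reads everything sees these coordinates, but one that subsamples may not.

\begin{question}\label{qn:tails}
Do heavy tails make clustering harder when samples are only partly read?
\end{question}

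\subsection{Our results}

We use the following model.

\begin{definition}\label{def:model}
A \emph{$(k,\Delta)$-mixture} is a distribution $\frac1k\sum_{a\in[k]}\dist_a$ on $\R^d$, where $\dist_a$ has mean $\mu_a$ and covariance at most $\id$, and $\norm{\mu_a-\mu_b}\ge\Delta$ for $a\ne b$. The input is a matrix of $n$ independent rows from the mixture, together with $k$ and $\Delta$. An algorithm \emph{clusters} the mixture if, with probability at least $0.9$, it outputs labels in $[k]$ that are correct on $99\%$ of the rows, up to a permutation of $[k]$.

A \emph{probe} reads one entry. A \emph{visit} probes a set of entries of one row. The row and the set may depend on the algorithm's coins and on everything read earlier, in any row. An \emph{$r$-visit algorithm} visits each row at most $r$ times.
\end{definition}

Taking $r=d$ places no restriction on the algorithm. Our first result is an unconditional lower bound.

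\begin{theorem}\label{thm:lower}
Let $2\le k\le d$, $n\ge100k$, $\Delta>0$ and $r\ge1$. There is a $(k,\Delta)$-mixture such that every $r$-visit algorithm that clusters it makes
\[
\Omega\Par{n\Par{k+\frac d{\Delta^2}+\frac{k^{1/r}}{r^2}\cdot\frac d{\Delta^2}}}
\]
probes in expectation, even if it knows the components. In particular, every clustering algorithm needs time $\Omega(n(k+d/\Delta^2))$.
\end{theorem}

We match this bound for every $r$, in essentially the parameter range of \cite{DKKLT22}.

\begin{assumption}\label{assume}
For a sufficiently large absolute constant $C$, we have $2\le k\le d$, $\Delta\ge C\sqrt k$ and $n\ge Cd(k+\log d)$.
\end{assumption}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{assume}, for every $r\ge1$ there is a polynomial-time $r$-visit algorithm that clusters every $(k,\Delta)$-mixture, without knowing its means, using
\[
\tO\Par{n\Par{k+k^{1/r}\cdot\frac d{\Delta^2}}}\text{ probes.}
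\]
\end{theorem}

Here $\tO$ hides powers of $\log d$. The two theorems agree up to such factors: either $r\le\log_2k$, or $k^{1/r}\le2$. For instance, take $\Delta=\Theta(\sqrt k)$ and $k\le\sqrt d$. Up to logarithms, the optimal number of probes per sample is then as follows.
\begin{center}
\begin{tabular}{l|ccccc}
visits & $1$ & $2$ & $3$ & $\cdots$ & unlimited\\ \hline
probes per sample\rule{0pt}{2.6ex} & $d$ & $d/k^{1/2}$ & $d/k^{2/3}$ & $\cdots$ & $d/k$
\end{tabular}
\end{center}
For sub-Gaussian components, one visit already attains the last column (Remark~\ref{rem:subg}). This answers Question~\ref{qn:tails}: in this range heavy tails cost a factor of about $k^{1/r}$, and $\log_2k$ visits remove the cost.

Finally, fast matrix multiplication turns the saving in probes into a saving in time.

\begin{theorem}\label{thm:time}
Under Assumption~\ref{assume}, every $(k,\Delta)$-mixture can be clustered in time
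\begin{enumerate}
\item[(a)] $\tO(k^{\eps_0}\cdot nd/\Delta^2)$ for any fixed $\eps_0>0$, if $d\ge k^5\Delta^2$;
\item[(b)] $\tO(nd/k^{0.02})$, if $k\le d^{0.7}$.
\end{enumerate}
\end{theorem}

Part (a) and Theorem~\ref{thm:lower} answer Question~\ref{qn:time} when $d\ge k^5\Delta^2$. At separation $\widetilde\Theta(\sqrt k)$, the runtime of \cite{DKKLT22} can be improved by almost another factor of $k$, and no further. Part (b) shows that $nd$ is polynomially suboptimal whenever $d^{\Omega(1)}\le k\le d^{0.7}$.

\begin{remark}[Scope]
For $d<k^5\Delta^2$ we determine the number of probes but not the runtime. Theorem~\ref{thm:lower} gives an $\Omega(nk)$ bound for $k\le d$ only, so it does not decide the suggestion of \cite{DKKLT22} for $k\gg d$. Unlike that work, we do not treat outliers, and our success probability is a constant.
\end{remark}

\subsection{Technical overview}

For this overview, suppose the means are known. We must label a sample $x=\mu_a+z$, where $\E zz^\top\preceq\id$. Write $\kappa:=d/\Delta^2$.

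\subsubsection{Prior approaches and their limitations}

\paragraph{Sketching.}
The algorithm of \cite{DKKLT22} multiplies each sample by a dense matrix with logarithmically many rows. This is fast, but it reads every coordinate.

\paragraph{Sampling coordinates.}
To decide between $a$ and $b$, it suffices to estimate $\inprod vx$ for $v=\mu_b-\mu_a$. Sampling $O(\kappa)$ coordinates with probabilities proportional to $v_j^2$ does so. A knockout tournament among the means therefore costs about $k\kappa$ probes, which is $d$ at separation $\sqrt k$.

One would like all comparisons to share their probes. With $s$ uniform probes, the noise contributes variance up to $\frac ds\sum_jv_j^2z_j^2$. For a fixed $b$, this is small enough once $s\gg\kappa$. However, the noise can choose a random $b$ and concentrate on the coordinates that distinguish $b$. This inflates the variance of that comparison by a factor of $k$, without violating the covariance bound.

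\subsubsection{Our techniques}

\paragraph{Layered decoys.}
The lower bound shows that no one-visit estimator avoids this obstacle. Split the coordinates into $k$ blocks, and let $\mu_a$ equal a constant $h$ on block $a$ and zero elsewhere. A \emph{decoy} block also equals $h$, except for rare negative spikes that bring its mean to zero. Until a probe hits a spike, a decoy looks exactly like the true block. The covariance bound allows about $t$ decoys that each survive $\kappa/t$ probes.

We use $r$ such layers at once, with $t\approx k^{1-1/r},k^{1-2/r},\dots,1$. An algorithm with far fewer than $k^{1/r}\kappa$ probes can remove only one layer per visit. We prove this by a change of measure to a sample that has no true block.

\paragraph{Splitting pairs into profiles.}
The algorithm rests on a geometric lemma. Any $\Delta$-separated points have probability vectors $\pi_1,\dots,\pi_k$ on the coordinates, which we call \emph{profiles}, such that
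\[
\frac{(\mu_a-\mu_b)_j^2}{\norm{\mu_a-\mu_b}^4}\le\frac{O(\log^2k)}{\Delta^2}\Par{\pi_{a,j}+\pi_{b,j}}\qquad\text{for all }a\ne b\text{ and all }j.
\]
The variance of each comparison thus splits into a part for the true label $a$ and a part for its competitor $b$. The first part involves one fixed profile, so the covariance bound controls it. We control the second part, on average over the remaining competitors, by sampling from their profiles. This works even though the noise determines which competitors remain. Each visit then discards all but a $k^{-1/r}$ fraction of the candidates.

\paragraph{From probes to runtime.}
Different samples retain different candidates, and so read different coordinates. We draw one list of coordinates per profile and share it among all samples. The work then becomes a collection of rectangular matrix products.

\subsection{Related work}

\paragraph{Sublinear access to data.}
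The closest work we know concerns nearest neighbors. Herold et al.\ \cite{HNSVW25} find a $(1+\eps)$-approximate nearest neighbor among $k$ points with $\tO(k/\mathrm{poly}(\eps))$ probes. Our samples lie at distance about $\sqrt d$ from their own means, so this would require $\eps\approx1/\kappa$ and give a product of $k$ and a power of $\kappa$. Adaptive coordinate sampling, with bounds that depend on sub-Gaussian parameters, appears in \cite{BBKT21}. Other access models have been studied for related tasks, including kernel entries for Gaussian mixtures \cite{FWY19} and whole rows for mean estimation \cite{BRSS24}. We know of no earlier bounds on the probe complexity of clustering bounded-covariance mixtures.

\paragraph{Ideas that we borrow.}
Estimating inner products by $\ell_2$ sampling follows \cite{CHW12}, and leverage scores were used to select features for clustering in \cite{BMD09}. We weight draws from several distributions as in \cite{VG95}. Our elimination scheme is a form of sequential halving \cite{KKS13} with shared samples \cite{BT19}. Layered instances are a standard route to round lower bounds for bandits \cite{AAAK17,TZZ19}; here the layers arise from the covariance constraint. The profiles use the stability of the exponential mechanism \cite{MT07}. To find approximate means we combine PCA with the density argument of \cite[Section 5.4]{DKKLT22}, and we claim no novelty for that step.

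\subsection{Organization}

Section~\ref{sec:prelims} collects notation and tools. Section~\ref{sec:warmup} proves the first two terms of Theorem~\ref{thm:lower}, and Section~\ref{sec:decoys} proves the third. Section~\ref{sec:algo} proves Theorems~\ref{thm:upper} and~\ref{thm:time}.

\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}

Throughout, $\kappa:=d/\Delta^2$. We write $\norm\cdot$ for the Euclidean norm of a vector and the operator norm of a matrix, $\sigma_i(\cdot)$ for the $i$th largest singular value, and $e_j$ for the $j$th basis vector. Logarithms are natural unless marked. Runtime counts unit-cost operations on real numbers. The absolute constants $C_1,C_2$ are sufficiently large, and $C$ is sufficiently large compared to them.

\subsection{Technical tools}

\begin{fact}\label{fact:sampling}
Let $J$ be a list of independent random elements of $[d]$, not necessarily identically distributed. Let $p_j>0$ be the expected number of occurrences of $j$. For fixed vectors $y_1,\dots,y_d$,
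\[
\E\Big\lVert\sum_{j\in J}\frac{y_j}{p_j}-\sum_{j\in[d]}y_j\Big\rVert^2\le\sum_{j\in[d]}\frac{\norm{y_j}^2}{p_j},
\]
where sums over $J$ count repetitions.
\end{fact}
\begin{proof}
The estimator is unbiased and has independent terms. Its variance is at most the sum of their second moments, which is the right-hand side.
\end{proof}

\begin{fact}[Matrix Chernoff bound; Theorem 1.1, \cite{Tro12}]\label{fact:chernoff}
Let $y_1,\dots,y_N\in\R^d$ be independent, with $d\ge2$, $\E y_iy_i^\top\preceq\id$ and $\norm{y_i}\le R$. With probability at least $0.999$, $\norm{\sum_iy_iy_i^\top}=O(N+R^2\log d)$.
\end{fact}

The next fact follows from Theorems 9.2 and 10.6 of \cite{HMT11} and Markov's inequality.

\begin{fact}[Subspace iteration]\label{fact:pca}
Given $\ma\in\R^{N\times d}$ and $k\ge2$, one can find an orthogonal projector $\mproj_0$ of rank at most $2k$ such that $\norm{\ma(\id-\mproj_0)}\le2\sigma_{k+1}(\ma)$ with probability at least $0.999$. This takes $O(\log d)$ products of $\ma$ or $\ma^\top$ with matrices of $k$ columns, and $\tO((N+d)k^2)$ further operations.
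\end{fact}

The last fact follows by tiling, since square matrix multiplication has exponent below $2.38$ \cite{CW90} and products with dimensions $M,M,M^{0.29}$ have exponent $2$ \cite{Cop97}.

\begin{fact}\label{fact:fmm}
Fix $\eps_0>0$. A matrix product whose three dimensions are $M_1,M_2,k$, in any order, costs $O(M_1M_2k^{\eps_0})$ if $M_1,M_2\ge k^4$. It costs $O(M_1M_2k^{0.38})$ if $M_1,M_2\ge k$.
\end{fact}

\section{Warmup: lower bounds for unrestricted algorithms}\label{sec:warmup}

We first reduce to a problem about one sample, and then give two simple hard mixtures.

\subsection{Reducing to a single sample}

Fix a mixture. An \emph{$(r,q)$-classifier} is a randomized procedure that, on every $x\in\R^d$, makes at most $r$ visits and $q$ probes and outputs a label. Its \emph{accuracy} is the probability that it outputs $a$, when $a\in[k]$ is uniform and $x\sim\dist_a$. It may depend on the components.

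\begin{lemma}\label{lem:reduction}
Let $n\ge100k$. If an $r$-visit algorithm clusters a mixture with $Q$ expected probes, then that mixture has an $(r,20Q/n)$-classifier with accuracy at least $0.8$.
\end{lemma}
\begin{proof}
Place $x$ in a uniformly random row $I$. Generate the other rows from the mixture, recording their components, and run the algorithm. Choose a uniformly random other row with the same output label as row $I$, and return its recorded component. If there is no such row, return anything.

All rows are i.i.d., so $I$ is independent of the matrix, the true labels and the execution. Condition on a successful execution. Suppose an output class has $g$ correctly and $b$ incorrectly labeled rows. If $g+b\ge2$, it contributes at least
\[
\frac gn\cdot\frac{g-1}{g+b-1}\ge\frac{g-b-1}n
\]
to the accuracy. If $g+b\le1$, the right-hand side is not positive. Summing over the $k$ classes gives conditional accuracy at least $0.98-k/n\ge0.97$.

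Row $I$ receives $Q/n$ probes in expectation. Abort before any visit that would exceed $20Q/n$ probes or $r$ visits to $x$. By Markov's inequality, the accuracy is still at least $0.9\cdot0.97-0.05>0.8$.
\end{proof}

\subsection{Sparse means and dense means}

\begin{lemma}\label{lem:warmup}
Let $2\le k\le d$. There is a $(k,\Delta)$-mixture on which every $(r,q)$-classifier with accuracy $0.8$ has $q\ge0.3k$. There is another on which it has $q\ge0.36\kappa$.
\end{lemma}
\begin{proof}
For the first, let $\dist_a$ be the point mass at $\Delta e_a$. Fix the coins and run the classifier on the zero vector. It can be correct on $\Delta e_a$ only if this run probes $a$ or outputs $a$. Hence $0.8\le(q+1)/k$, and $q\ge0.8k-1\ge0.3k$.

For the second, let the coordinates of $\dist_a$ be i.i.d.\ $\mathcal N(a\Delta/\sqrt d,1)$. However it adapts, the classifier can be simulated from $\lfloor q\rfloor$ independent draws of this distribution. Let $f_a$ be their joint density. By Pinsker's inequality, $\int(f_a-f_{a-1})_+\le\frac12\sqrt{q/\kappa}$. Therefore
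\[
0.8\le\frac1k\int\max_af_a\le\frac1k\Big(1+\sum_{a=2}^k\int(f_a-f_{a-1})_+\Big)\le\frac12+\frac12\sqrt{q/\kappa}.\qedhere
\]
\end{proof}

\section{Lower bound for few visits}\label{sec:decoys}

We construct the decoy mixture in Section~\ref{ssec:construction} and analyze it in Section~\ref{ssec:measure}. Define
\[
\lambda:=(k/40)^{1/r},\qquad t_i:=k\lambda^{-i}\quad(0\le i\le r),\qquad\theta_i:=\frac{2rt_i}\kappa\quad(1\le i\le r).
\]
Thus $t_0=k$ and $t_r=40$. Layer $i$ will have about $t_i$ decoys, with spike rate $\theta_i$. Until Section~\ref{ssec:fulllower} we assume
\begin{equation}\label{eq:range}
\lambda\ge2\qquad\text{and}\qquad\theta_1\le\tfrac12.
\end{equation}

\subsection{The decoy mixture}\label{ssec:construction}

Let $g:=\lfloor d/k\rfloor\ge d/(2k)$ and $h:=\Delta/\sqrt g$. Form $k$ disjoint blocks of $g$ coordinates. Any remaining coordinates are always zero.

Define a distribution $\nu$ on $\R^g$ as follows. Choose layer $i\in[r]$ with probability $t_i/k$, and with the remaining probability output zero. This is valid because $\sum_{i\ge1}\lambda^{-i}\le1$. In layer $i$ the coordinates are independent, and each equals
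\[
h\ \text{ with probability }1-\theta_i,\qquad -h\cdot\frac{1-\theta_i}{\theta_i}\ \text{ with probability }\theta_i.
\]
Under $\dist_a$, every coordinate of block $a$ equals $h$, and the other blocks are independent draws from $\nu$.

\begin{lemma}\label{lem:valid}
The distributions $\dist_1,\dots,\dist_k$ form a $(k,\Delta)$-mixture.
\end{lemma}
\begin{proof}
Given the layer, the coordinates of $\nu$ are independent with mean zero. So $\mu_a$ equals $h$ on block $a$ and zero elsewhere, and distinct means are at distance $\sqrt2\Delta$. For the same reason the covariance of $\dist_a$ is diagonal. Its entries are at most
\[
\sum_{i=1}^r\frac{t_i}k\cdot\frac{h^2}{\theta_i}=\frac{h^2\kappa}{2k}=\frac d{2kg}\le1.\qedhere
\]
\end{proof}

\subsection{One layer per visit}\label{ssec:measure}

\begin{proposition}\label{prop:decoy}
On this mixture, every $(r,q)$-classifier has accuracy at most $0.1+\dfrac{8r^2q}{\lambda\kappa}$.
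\end{proposition}
\begin{proof}
Fix the coins, and add empty visits so that there are exactly $r$. Let $u_a^i$ be the number of distinct coordinates of block $a$ probed in the first $i$ visits. Set $M_0:=0$ and $M_i:=1/\theta_i$ for $i\ge1$. We show that the true block $a$ usually has $u_a^i\le M_i$ for every $i$, and that it then cannot be identified.

\textit{Change of measure.} Let $\dist_0$ be the distribution in which all $k$ blocks are independent draws from $\nu$. Let $\varphi(u)$ be the probability that $u$ given coordinates of a draw from $\nu$ all equal $h$. For $0\le i\le r$,
\[
u\le M_i\implies\varphi(u)\ge\frac{t_i}{4k}.
\]
For $i=0$ this holds because $\varphi(0)=1$. For $i\ge1$, layer $i$ alone contributes $\frac{t_i}k(1-\theta_i)^u$, and $(1-\theta)^{1/\theta}\ge\frac14$ when $\theta\le\frac12$.

Consider a transcript $\tau$ of the first $i$ visits, consisting of the positions probed and their values. The classifier is deterministic, so $\tau$ occurs exactly when $x$ has those values at those positions. The probability of this factors over the blocks. If all values seen in block $a$ equal $h$, then $\dist_a(\tau)=\dist_0(\tau)/\varphi(u_a^i)$. Otherwise $\dist_a(\tau)=0$. Hence, if an event $E$ is determined by the first $i$ visits and implies $u_a^i\le M_i$, then
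\begin{equation}\label{eq:change}
\frac1k\,\dist_a(E)\le\frac4{t_i}\,\dist_0(E).
\end{equation}

\textit{The true block receives few probes.} For $i\in[r]$, let $E_{a,i}$ be the event that $u_a^{i-1}\le M_{i-1}$ and $u_a^i>M_i$. The positions probed in visit $i$ depend only on earlier answers, so $E_{a,i}$ is determined by the first $i-1$ visits. On any input, at most $q/M_i$ blocks receive more than $M_i$ probes. Applying \eqref{eq:change} with index $i-1$,
\[
\frac1k\sum_{a\in[k]}\dist_a(E_{a,i})\le\frac4{t_{i-1}}\sum_{a\in[k]}\dist_0(E_{a,i})\le\frac{4q\theta_i}{t_{i-1}}=\frac{8rq}{\lambda\kappa}.
\]

\textit{A block with few probes is not identified.} Let $F_a$ be the event that $u_a^r\le M_r$ and the output is $a$. These events are disjoint, so \eqref{eq:change} gives
\[
\frac1k\sum_{a\in[k]}\dist_a(F_a)\le\frac4{t_r}=0.1.
\]
Since $u_a^0=M_0$, if the output is $a$ then $F_a$ or one of $E_{a,1},\dots,E_{a,r}$ occurs. Adding the bounds completes the proof.
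\end{proof}

\subsection{Full lower bound}\label{ssec:fulllower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We show that each of the three terms is a lower bound on some mixture, and then use the mixture for the largest term. Lemmas~\ref{lem:reduction} and~\ref{lem:warmup} give $\Omega(nk)$ and $\Omega(n\kappa)$. Since $\lambda\ge k^{1/r}/40$, it remains to prove $\Omega(n\lambda\kappa/r^2)$.

If $\lambda<2$, this follows from $\Omega(n\kappa)$. If $\theta_1>\frac12$, then $\lambda\kappa<4rk$, and it follows from $\Omega(nk)$. Otherwise \eqref{eq:range} holds. By Proposition~\ref{prop:decoy}, accuracy $0.8$ on the mixture of Lemma~\ref{lem:valid} requires $q\ge0.7\lambda\kappa/(8r^2)$, and Lemma~\ref{lem:reduction} applies.
\end{proof}

\section{Clustering mixture models with few probes}\label{sec:algo}

Assumption~\ref{assume} is in force throughout this section. The algorithm has three parts. $\Pilot$ reads a few rows in full and returns approximate means $c_1,\dots,c_k$. $\Profiles$ computes their profiles, and $\Classify$ labels each remaining row.

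Given $c_1,\dots,c_k$, let $\mproj$ be the orthogonal projector onto their span, and let $\ell_j:=\norm{\mproj e_j}^2$ be its leverage scores. Then $1\le\sum_j\ell_j=\Tr\mproj\le k$. By Cauchy--Schwarz,
\begin{equation}\label{eq:leverage}
v_j^2\le\ell_j\norm v^2\qquad\text{for every }v\text{ in the span.}
\end{equation}

\subsection{Reducing \texorpdfstring{$\Classify$}{Classify} to \texorpdfstring{$\Profiles$}{Profiles}}

We state the guarantee of $\Profiles$ now and prove it in Section~\ref{ssec:profiles}.

\begin{lemma}\label{lem:profiles}
Let $c_1,\dots,c_k\in\R^d$ have pairwise distances at least $\Delta/2$. In time $\tO(dk^2)$, $\Profiles$ computes probability vectors $\pi_1,\dots,\pi_k$ on $[d]$ and a number $L\ge1$, with $L=O(\log^2k)$, such that
\[
\frac{(c_a-c_b)_j^2}{\norm{c_a-c_b}^4}\le\frac L{\Delta^2}\Par{\pi_{a,j}+\pi_{b,j}}\qquad\text{for all }a\ne b\text{ and }j\in[d].
\]
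\end{lemma}

\begin{algorithm}[ht]
\caption{$\Classify(x)$}
\begin{algorithmic}[1]
\STATE \textbf{Input:} probe access to $x$; centers $c_b$ and the output of $\Profiles$; integers $k=m_0\ge m_1\ge\dots\ge m_r=1$, where $r\le10\log k$
\STATE $A\gets[k]$
\FOR{$i\in[r]$}
\STATE $s_i\gets\lceil C_1rL\kappa\cdot m_{i-1}/m_i\rceil$
\STATE Form a list $J$ of independent coordinates: $\lceil C_1k\log k\rceil$ draws proportional to $\ell$, then $s_i$ uniform draws, then $\lceil s_i/m_{i-1}\rceil$ draws from $\pi_b$ for each $b\in A$
\STATE Probe $x$ on $J$. Let $p_j$ be the expected number of occurrences of $j$ in $J$, given $A$
\STATE $A\gets$ the $m_i$ labels $b\in A$ with the smallest values of $\sum_{j\in J}(x_j-c_{b,j})^2/p_j$
\ENDFOR
\RETURN the label in $A$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:classify}
Fix centers with $\norm{c_b-\mu_b}\le\Delta/20$ for all $b$, and let $x\sim\dist_a$. Then $\Classify$ returns $a$ with probability at least $1-10^{-4}$. It makes $r$ visits, and visit $i$ has $O(k\log k+s_i)$ probes.
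\end{proposition}
\begin{proof}
The counts are immediate. Write $z:=x-\mu_a$, $w:=\mu_a-c_a$ and $v_b:=c_b-c_a$. For $b\ne a$ we have $\norm{v_b}\ge0.9\Delta$. Since $\E\norm{\mproj z}^2\le k$, we have $\norm{\mproj z}\le\Delta/20$ except with probability $400/C^2$. In that case,
\begin{equation}\label{eq:margin}
|\inprod{v_b}{z+w}|\le\frac\Delta{10}\norm{v_b}\le\frac19\norm{v_b}^2\qquad\text{for all }b\ne a.
\end{equation}

Consider visit $i$, and condition on $z$ and on the current set $A$. Write $m:=m_{i-1}=|A|$. Let $\inprod uv_J:=\sum_{j\in J}u_jv_j/p_j$, with associated seminorm $\norm\cdot_J$. By Line 5,
\begin{equation}\label{eq:rates}
p_j\ge\max\Big(C_1\ell_j\log k,\ \ \frac{s_i}d,\ \ \frac{s_i}m\sum_{b\in A}\pi_{b,j}\Big).
\end{equation}
Line 7 compares $b$ with $a$ through
\begin{equation}\label{eq:compare}
\norm{x-c_b}_J^2-\norm{x-c_a}_J^2=\norm{v_b}_J^2-2\inprod{v_b}w_J-2\inprod{v_b}z_J.
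\end{equation}
We treat the three terms in turn.

\textit{Distances between centers.} The quantity $\norm{v_b}_J^2$ has mean $\norm{v_b}^2$. By \eqref{eq:leverage} and \eqref{eq:rates}, its independent terms lie in $[0,\norm{v_b}^2/(C_1\log k)]$. Chernoff and union bounds show that, except with probability $k^{1-C_1/32}$,
\begin{equation}\label{eq:signal}
\norm{v_b}_J^2\ge\tfrac34\norm{v_b}^2\qquad\text{for all }b\ne a.
\end{equation}

\textit{Error in the center.} Apply Fact~\ref{fact:sampling} to $y_j=w_j\mproj e_j$. The expected squared deviation is at most $\sum_j\ell_jw_j^2/p_j\le\norm w^2/(C_1\log k)$. So the deviation has norm at most $\Delta/20$, except with probability $1/(C_1\log k)$. Taking its inner product with $v_b$ gives
\begin{equation}\label{eq:bias}
|\inprod{v_b}w_J-\inprod{v_b}w|\le\tfrac1{18}\norm{v_b}^2\qquad\text{for all }b\ne a.
\end{equation}

\textit{Noise.} Call $b\in A\setminus\{a\}$ \emph{misleading} if $|\inprod{v_b}z_J-\inprod{v_b}z|\ge\frac15\norm{v_b}^2$. By Chebyshev's inequality, Fact~\ref{fact:sampling} and Lemma~\ref{lem:profiles}, this has probability at most
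\[
25\sum_j\frac{v_{b,j}^2}{\norm{v_b}^4}\cdot\frac{z_j^2}{p_j}\le\frac{25L}{\Delta^2}\sum_j(\pi_{a,j}+\pi_{b,j})\frac{z_j^2}{p_j}.
\]
Sum over $b$, using the second bound of \eqref{eq:rates} for $\pi_a$ and the third for the $\pi_b$. The conditional expected number of misleading labels is at most
\[
\frac{25Lm}{\Delta^2s_i}\Big(d\sum_j\pi_{a,j}z_j^2+\norm z^2\Big).
\]
This bound does not depend on which labels are in $A$, so we may average it over $z$. Since $\E z_j^2\le1$, the expected number of misleading labels is at most $50L\kappa m/s_i\le50m_i/(C_1r)$. Hence fewer than $m_i$ labels are misleading, except with probability $50/(C_1r)$.

\textit{Conclusion.} Suppose \eqref{eq:margin}, \eqref{eq:signal} and \eqref{eq:bias} hold. If $b\in A\setminus\{a\}$ is not misleading, then \eqref{eq:compare} is at least $(\frac34-\frac29-\frac19-\frac25)\norm{v_b}^2>0$. So $a$ survives visit $i$ whenever fewer than $m_i$ labels are misleading. The total failure probability is at most
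\[
\frac{400}{C^2}+r\Par{k^{1-C_1/32}+\frac1{C_1\log k}+\frac{50}{C_1r}}\le10^{-4},
\]
where we used $r\le10\log k$.
\end{proof}

\begin{remark}[Sub-Gaussian components]\label{rem:subg}
Suppose the components have sub-Gaussian parameter $O(1)$. Then $\max_jz_j^2=O(\log d)$ with probability $1-10^{-5}$. Take $r=1$, and replace $s_1$ by $\lceil C_1\kappa\log d\log k\rceil$. By \eqref{eq:rates}, $\inprod{v_b}z_J$ has variance $O(\norm{v_b}^4/(C_1\log k))$. Bounding $p_j$ below by the geometric mean of the first two entries of \eqref{eq:rates}, and using \eqref{eq:leverage}, each of its terms has magnitude $O(\norm{v_b}^2/(C_1\log k))$. By Bernstein's inequality, no label is misleading except with probability $k^{-\Omega(C_1)}$. So one visit with $\tO(k+\kappa)$ probes suffices. This is nearly optimal, as both mixtures in Lemma~\ref{lem:warmup} are sub-Gaussian.
\end{remark}

\subsection{Implementation of \texorpdfstring{$\Profiles$}{Profiles}}\label{ssec:profiles}

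At each distance scale, we compare every center with a random nearby reference center. Centers that are close at this scale have similar reference distributions.

\begin{proof}[Proof of Lemma~\ref{lem:profiles}]
Let $\mathcal R:=\{2^t\Delta:0\le t\le\lceil\log_2k\rceil\}$. For $R\in\mathcal R$ and $a\in[k]$, let $\gamma_a^R$ be the distribution on $[k]$ with $\gamma_a^R(u)\propto\exp(-\norm{c_a-c_u}/R)$. Define
\[
g_{a,j}^R:=\E_{u\sim\gamma_a^R}(c_a-c_u)_j^2,\qquad f_{a,j}:=\frac{\ell_j}k+240\sum_{R\in\mathcal R}\frac{\Delta^2}{R^4}\,g_{a,j}^R.
\]
$\Profiles$ returns $\pi_a:=f_a/\norm{f_a}_1$ and $L:=\max(1,\max_a\norm{f_a}_1)$. Direct evaluation takes time $\tO(dk^2)$.

\textit{Bounding $L$.} The normalizer of $\gamma_a^R$ is at least $1$, because of the term $u=a$. Treating the centers within distance $2R\log k$ of $c_a$ separately,
\[
\frac1{R^2}\sum_jg_{a,j}^R\le4\log^2k+k\max_{y\ge2\log k}y^2\exp(-y)\le4\log^2k+\max_{y\ge0}y^2\exp(-y/2).
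\]
The last maximum is below $3$. Since $\sum_{R\in\mathcal R}\Delta^2/R^2\le\frac43$, we get $L=O(\log^2k)$.

\textit{Bounding a pair.} Let $v:=c_a-c_b$. Since $f_a\le L\pi_a$, it suffices to show $\Delta^2v_j^2/\norm v^4\le f_{a,j}+f_{b,j}$. If $\norm v>k\Delta$, then \eqref{eq:leverage} bounds the left-hand side by $\ell_j/k$.

Otherwise some $R\in\mathcal R$ has $R/2\le\norm v\le R$. By the triangle inequality, the unnormalized weights of $\gamma_a^R$ and $\gamma_b^R$ agree within a factor $\exp(1)$, and so do their normalizers. Thus $\gamma_a^R\le\exp(2)\gamma_b^R$. Averaging the inequality $v_j^2\le2(c_a-c_u)_j^2+2(c_b-c_u)_j^2$ over $u\sim\gamma_a^R$ gives
\[
v_j^2\le2g_{a,j}^R+2\exp(2)\,g_{b,j}^R\le15\Par{g_{a,j}^R+g_{b,j}^R}.
\]
The claim follows because $\norm v^{-4}\le16R^{-4}$.
\end{proof}

\subsection{Implementation of \texorpdfstring{$\Pilot$}{Pilot}}

Reading $dk$ rows in full, as in \cite{DKKLT22}, could exceed our budget. Fewer rows suffice because we need the means only to within $\Delta/20$. Set
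\[
N_0:=\lceil C_2k\log d\rceil,\qquad N_1:=\lceil C_2k(1+\kappa)\log d\rceil.
\]
Since $k\le d$ and $k\kappa\le d$, we have $N_0\le N_1\le3C_2d\log d$. Given $N_0$ reference points, call $y\in\R^d$ \emph{$\rho$-dense} if at least $N_0/(2k)$ of them lie within distance $2\rho$ of $y$.

\begin{lemma}\label{lem:dense}
Let $\rho\ge10\sqrt k$. Draw the references from a uniform mixture of $k$ components with covariance at most $\id$, each within $\rho$ of its mean with probability at least $0.9$. For a fixed $y$, the following holds except with probability $d^{-\Omega(C_2)}$. If $y$ is within $\rho$ of some mean, then it is $\rho$-dense. If $y$ is farther than $3\rho$ from every mean, then it is not.
\end{lemma}
\begin{proof}
In the first case, the ball of radius $2\rho$ around $y$ has mass at least $0.9/k$. In the second, a sample in this ball deviates from its own mean by at least $\rho$ in the direction of $y$. By Chebyshev's inequality, the ball then has mass at most $1/\rho^2\le1/(100k)$. Apply a Chernoff bound.
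\end{proof}

\begin{algorithm}[ht]
\caption{$\Pilot$}
\begin{algorithmic}[1]
\STATE Read $N_1$ rows, and $N_0$ further rows as references. Let $\ma$ consist of those of the $N_1$ rows that are $10\sqrt d$-dense
\STATE Compute $\mproj_0$ from $\ma$ by Fact~\ref{fact:pca}
\STATE Read $N_0$ new candidate rows and $N_0$ new reference rows, and apply $\mproj_0$ to all of them
\RETURN a maximal $\frac\Delta2$-separated subset of the $\frac\Delta{100}$-dense candidates
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:pilot}
$\Pilot$ reads at most $4N_1$ rows. With probability at least $0.95$, it returns $k$ centers that satisfy $\norm{c_a-\mu_a}\le\Delta/20$ for all $a$, after reordering. It uses $O(\log d)$ matrix products with dimensions $N_1,d,k$, and $\tO(dk^2)$ further operations.
\end{lemma}
\begin{proof}
The distances in Line 1 take $O(\log d)$ such products, and Line 2 is covered by Fact~\ref{fact:pca}. The remaining steps take time $\tO(dk^2)$. We now prove correctness.

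\textit{The subspace nearly contains the means.} Let $\rho:=10\sqrt d$, and let $z_i$ be the difference between row $i$ and the mean of its component. Markov's inequality gives $\Pr[\norm{z_i}\le\rho]\ge0.99$. Let $G_a$ consist of those of the $N_1$ rows that come from $\dist_a$ and have $\norm{z_i}\le\rho$. By Lemma~\ref{lem:dense}, a Chernoff bound and a union bound, the following hold with probability $0.99$. Every $G_a$ has size at least $N_1/(2k)$ and is contained in $\ma$. Every row of $\ma$ is within $3\rho$ of some mean.

Let $\mperp$ project onto the orthogonal complement of the span of the means. If row $i$ is in $\ma$, its image under $\mperp$ equals $\mperp z_i$ and has norm at most $3\rho$. Apply Fact~\ref{fact:chernoff} to the vectors $\mperp z_i$ and then to the vectors $z_i$, each time replacing those longer than $3\rho$ by zero. We obtain $B$ with $B^2=O(N_1+d\log d)$ such that $\sigma_{k+1}(\ma)\le\norm{\ma\mperp}\le B$. Moreover, for each $a$, the matrix with rows $(z_i)_{i\in G_a}$ has norm at most $B$.

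By Fact~\ref{fact:pca}, $\norm{\ma(\id-\mproj_0)}\le2B$. Restricting to the rows in $G_a$ and subtracting the noise gives $\sqrt{|G_a|}\,\norm{(\id-\mproj_0)\mu_a}\le3B$. Therefore
\[
\norm{\mu_a-\mproj_0\mu_a}^2\le\frac{18kB^2}{N_1}=O\Par{k+\frac{\Delta^2}{C_2}}\le\Par{\frac\Delta{50}}^2.
\]

\textit{Selecting the centers.} The rows in Line 3 are independent of $\mproj_0$. The projected components have covariance at most $\id$ and trace at most $2k$, so Lemma~\ref{lem:dense} applies with $\rho=\Delta/100$. With probability $0.99$, every $\mproj_0\mu_a$ has a dense candidate within $\rho$, and every dense candidate is within $3\rho$ of some $\mproj_0\mu_a$. Each dense candidate is then within $\Delta/20$ of a true mean. Candidates near the same mean are within $\Delta/10$ of each other, and candidates near different means are at least $0.9\Delta$ apart. So exactly one is returned for each mean. The failure probabilities sum to less than $0.05$.
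\end{proof}

\subsection{Full clustering algorithm}

The algorithm runs $\Pilot$, and gives up unless it returns $k$ centers. It then runs $\Profiles$, applies $\Classify$ to every row not yet read, and labels the pilot rows arbitrarily.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are at most $12C_2d\log d\le n/200$ pilot rows. Condition on the success of $\Pilot$. The other rows are independent of the centers, so by Proposition~\ref{prop:classify} at most $10^{-4}n$ of them are mislabeled in expectation. By Markov's inequality, at most $n/200$ are mislabeled with probability $0.98$. The algorithm thus clusters the mixture, since $0.95\cdot0.98>0.9$. This argument holds for any choice of the $m_i$, and it allows the calls to $\Classify$ to share their coins.

We may assume $r\le\lceil\log_2k\rceil$, since $k^{1/r}\le2$ at this value. Take $m_i:=\lceil k^{1-i/r}\rceil$, so that $m_{i-1}/m_i\le2k^{1/r}$. Each call to $\Classify$ makes
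\[
O\Par{rk\log k+r^2k^{1/r}\kappa\log^2k}
\]
probes. $\Pilot$ visits each of its rows once. It makes $O(dk(1+\kappa)\log d)=\tO(n(1+\kappa))$ probes, because $n\ge dk$.
\end{proof}

\subsection{Runtime analysis}

We process visit $i$ for all rows together. Draw once a list $J_0$ containing the leverage and uniform draws of Line 5 of $\Classify$. For each $b\in[k]$, draw once a list $J_b$ of $\lceil s_i/m_{i-1}\rceil$ coordinates from $\pi_b$. A row with candidate set $A$ uses $J_0$ and the lists $(J_b)_{b\in A}$. The lists are fresh in each visit, so every row sees the distribution that $\Classify$ prescribes.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Correctness was shown above. Computing the profiles and tables for sampling from them takes time $\tO(dk^2)=\tO(nk)$. So do the steps of $\Pilot$ other than its matrix products. This is within both claimed bounds.

\textit{Part (a).} Here $\kappa\ge k^5$. Use the $m_i$ from the proof of Theorem~\ref{thm:upper} with $r=\lceil\log_2k\rceil$. Then $\kappa\le s_i=\tO(\kappa)$, so every list has length at least $k^4$. Drawing the lists costs $\tO(k\kappa)$.

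Consider one list $J'$, used by $n'$ rows. For a row with candidate set $A$, the weight $p_j$ is a common term plus $\lceil s_i/m_{i-1}\rceil\sum_{b\in A}\pi_{b,j}$. We get these weights for all $n'$ rows and all $j\in J'$ by multiplying the $n'\times k$ indicator matrix of the sets $A$ with the $k\times|J'|$ matrix of profiles. Up to a term independent of $b$, the contribution of $J'$ to the score of $b$ is
\[
\sum_{j\in J'}\frac1{p_j}\cdot c_{b,j}^2-2\sum_{j\in J'}\frac{x_j}{p_j}\cdot c_{b,j}.
\]
Two more products with dimensions $n',|J'|,k$ give this for all rows and labels. After padding $n'$ to at least $k^4$, Fact~\ref{fact:fmm} bounds the cost by $O((n'+k^4)|J'|k^{\eps_0})$.

Each row uses lists of total length $\tO(\kappa)$, so the terms $n'|J'|$ sum to $\tO(n\kappa)$. The terms $k^4|J'|$ sum to $\tO(k^5\kappa)$, and $k^5\le n$. Adding the contributions and selecting the best labels costs $O(k^2)=O(\kappa)$ per row and visit. Finally $N_1,d\ge k^4$, so the products in $\Pilot$ cost $\tO(N_1dk^{\eps_0})=\tO(n\kappa k^{\eps_0})$. The total is $\tO(n\kappa k^{\eps_0})$.

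\textit{Part (b).} Here $k^{1.42}\le d$ and $\kappa\le d/k$. Take $m_1:=\lceil k^{0.4}\rceil$, and then $m_{i+1}:=\lceil m_i/2\rceil$ until one label remains. In the first visit every row has $A=[k]$, so all rows use the same coordinates and weights. Their common list has length at least $k$ and at most $\tO(k+k^{0.6}\kappa)=\tO(d/k^{0.4})$. By Fact~\ref{fact:fmm}, all scores take time $\tO(nd/k^{0.02})$.

Each later visit has $O(k^{0.4})$ candidates and $\tO(k+d/k)$ probes per row. Direct evaluation costs $\tO(k^{1.4}+d/k^{0.6})=\tO(d/k^{0.02})$ per row. The products in $\Pilot$ cost $\tO(d^2k^{0.38})=\tO(nd/k^{0.62})$.
\end{proof}

\end{document}
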